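\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{rem}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\CH}{\mathsf{C}^{\mathrm{HD}}}
\newcommand{\CF}{\mathsf{C}^{\mathrm{FD}}}
\newcommand{\RH}{\mathsf{R}^{\mathrm{HD}}}
\newcommand{\RF}{\mathsf{R}^{\mathrm{FD}}}
\newcommand{\rd}[2]{\lfloor #1\rfloor_{#2}}

\begin{document}

\title{On Limiting Simultaneous Transmissions in Gaussian Half-Duplex Diamond Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies Gaussian Half-Duplex (HD) diamond networks in which all $N$ relays may be used, but only $k$ of them may transmit at the same time. We ask what fraction of the approximate (i.e., up to a constant gap) capacity is sure to survive this restriction. For single-antenna nodes, the best guarantee valid for all $N$ is exactly $1-1/u(k)$, where $u(k)$ is the expected number of independent uniform $[0,1]$ variables needed for their sum to exceed $k$. One transmitter at a time thus retains $1-1/e$ of the approximate capacity, two retain $1-1/(e^2-e)$, and the relative loss is always below $1/(2k)$. If the destination has $M\geq 2$ antennas, the guarantee becomes $1-1/u(k/M)$, to within $M\log(4N+4)$ bits. For all $k$ and $M$ we give networks that approach these fractions as $N$ grows, even when only the average number of transmitters is limited. The same fractions are optimal for Full-Duplex (FD) relays, in contrast with the selection of a fixed subnetwork, where HD and FD have different guarantees.
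\end{abstract}

\section{Introduction}
Network simplification asks how much of the capacity of a relay network is kept by a few well-chosen relays. In a Gaussian Full-Duplex (FD) diamond network\footnote{In a diamond network the source reaches the destination through one layer of relays. There is no direct link, and the relays do not hear each other.} some $k$ relays always keep a fraction $\frac{k}{k+1}$ of the approximate capacity~\cite{NOF}. Cardone, Fragouli and Tuninetti~\cite{CFT} found that Half-Duplex (HD) networks are harder to simplify: when the number $N$ of relays is large, the best relay may keep only $\frac14$, and the best pair only $\frac12$. In this paper we pose a different question: what is lost if at most $k$ relays transmit \emph{at any one time}, but not always the same $k$?

The question comes from the reasons given in~\cite{CFT} for simplifying a network. Two of them, \emph{energy} and \emph{synchronization}, concern the transmitters that are switched on together. A relay that is not transmitting runs no power amplifier, and it sends nothing that must be aligned with other signals at the destination. Neither reason requires the set of transmitters to stay fixed. In HD this set already changes over time, because every relay alternates between listening and transmitting.

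We determine the optimal $N$-independent guarantee for every $k$. For single-antenna nodes it equals $1-1/u(k)$, where $u$ is the renewal function of the uniform distribution. This is about $63\%$, $79\%$ and $85\%$ of the approximate capacity for $k=1,2,3$. We also solve the problem when the destination has $M$ antennas: up to an additive gap, the same formula holds with $k/M$ in place of $k$, whether or not $M$ divides $k$. In each case the guarantee is obtained by starting from an optimal schedule and silencing some of its transmissions. A single family of networks shows that none of these fractions can be increased.

We also compare the two kinds of relays. With single-antenna nodes we find that (i) the optimal guarantee is the same in HD and in FD, (ii) it exceeds the guarantee for a fixed subnetwork of $2k-1$ FD relays, and (iii) for $N=k+1$ the relative loss is at most $1/N^2$, whereas discarding a relay may cost $1/N$.

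\smallskip
\noindent{\bf Related Work.}
The capacity of a Gaussian HD relay network is known to within a constant gap~\cite{CTKS}, and a schedule with at most $N+1$ states attains this approximation~\cite{CTK}. These results place no limit on the number of transmitters in a state.

For fixed HD subnetworks, the results of~\cite{CFT} were extended in~\cite{CEFT}, which proves a guarantee of $k/N$ that is tight for $k=N-1$, and in~\cite{JMC}, which finds the worst case for $k=1$ and every $N$.

Two lines of work involve one transmitter at a time. Brahma and Fragouli~\cite{BF} showed that some pair of relays, transmitting in turn, achieves $\frac12$ of the approximate capacity; for $N=2$ the fraction is $\frac89$~\cite{BOF}. To our knowledge, $\frac12$ is the best $N$-independent guarantee for our problem, for any integer $k$, that follows from these selection results. Jain, Cardone and Mohajer~\cite{JCM} gave sufficient conditions on the channel under which one transmitter at a time loses nothing. Here we bound the loss for all channels and all $k$.

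Our proofs use a randomized rounding rule with an origin outside communications. With an integer number of rounding points, the rule and its optimality are, after reversing time, H.~Diamond's solution of a minimax inspection game~\cite{Diamond}. We need a non-integer mean number of points, and we prove what we use. Describing relay networks by polymatroid flows is an established technique (see, e.g.,~\cite{GIZ}), and the Lov\'asz extension was applied to HD cuts in~\cite{CTK}.

\smallskip
\noindent{\bf Paper Organization.}
Section~\ref{sec:model} sets up the model and recalls the facts that we need. Section~\ref{sec:main} states the main theorem, proves the guarantee for $M=1$ and for $M\geq2$, shows that it is tight, and compares HD with FD. Section~\ref{sec:concl} lists open questions. The Appendix contains the remaining proofs.

\section{System Model and Known Results}
\label{sec:model}
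We write $[a:b]$ for the integers between $a$ and $b$, and $z^+=\max\{z,0\}$. Logarithms are in base $2$, and a maximum over the empty set is $0$. For a vector $w$ and an index set $\cB$ we put $w(\cB)=\sum_{i\in\cB}w_i$. The matrix $\bU_{\cX}$ consists of the columns of $\bU$ indexed by $\cX$, and $\mathbf{e}_1,\ldots,\mathbf{e}_M$ are the columns of the identity matrix $\mathbf{I}_M$.

A single-antenna source communicates with an $M$-antenna destination through $N$ single-antenna HD relays. When $\cT\subseteq[1:N]$ is the set of transmitting relays, the received signals are
\begin{subequations}
\begin{align}
Y_i&=h_iX_0+Z_i,\qquad i\notin\cT,\\
\mathbf{Y}&=\sum_{i\in\cT}\mathbf{g}_iX_i+\mathbf{Z}.
\end{align}
\end{subequations}
The inputs have average power at most one, and the noises are independent standard complex Gaussians. The gains $h_i\in\mathbb{C}$ and $\mathbf{g}_i\in\mathbb{C}^M$ are fixed and known everywhere. The model of~\cite{CFT} is the case $M=1$. Let $\ell_i=\log(1+|h_i|^2)$, $r_i=\log(1+\|\mathbf{g}_i\|^2)$ and
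\begin{align*}
\ell(\cA)&:=\max_{i\in\cA}\ell_i,\\
r(\cB)&:=\begin{cases}
\max_{i\in\cB}r_i,& M=1,\\
\log\det\big(\mathbf{I}_M+\sum_{i\in\cB}\mathbf{g}_i\mathbf{g}_i^*\big),& M\geq2.
\end{cases}
\end{align*}
These two set functions are exceptions to the sum notation above. Both are \emph{rank functions}: they vanish on $\emptyset$ and are nondecreasing and submodular.

A \emph{schedule} $\lambda$ is a probability distribution for the state $\cT$. Its rate and the \emph{approximate capacity} are
\begin{subequations}
\label{eq:cap}
\begin{align}
\RH(\lambda)&:=\min_{\cA\subseteq[1:N]}\E\big[\ell(\cA\setminus\cT)+r(\cT\setminus\cA)\big],\\
\CH&:=\max_\lambda\RH(\lambda),
\end{align}
\end{subequations}
where $\cA$ contains the relays on the destination's side of a cut. Up to gaps that depend only on $N$ and $M$, the rate $\RH(\lambda)$ is achievable with the schedule $\lambda$, and $\CH$ equals the Shannon capacity~\cite{CTKS,CTK}. All our statements are about the quantities in~\eqref{eq:cap}.

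For a real $k>0$, we call a random set $\cT$, or its distribution, \emph{$k$-limited} if
\[
\E|\cT|\leq k\quad\text{and}\quad|\cT|\leq\lceil k\rceil\ \text{with probability one}.
\]
For integer $k$ this simply means that at most $k$ relays transmit together. We denote by $\CH_{\leq k}$ the largest rate of a $k$-limited schedule.

Finally, let $\xi_1,\xi_2,\ldots$ be independent and uniform on $[0,1]$, and define the renewal function
\begin{equation}
\label{eq:udef}
u(s):=\sum_{j\geq0}\Prob[\xi_1+\cdots+\xi_j\leq s].
\end{equation}
It vanishes for $s<0$, satisfies $u(0)=1$, and is continuous and strictly increasing on $[0,\infty)$. For $s\geq0$ it is the expected number of terms needed for the sum to exceed $s$, and~\cite[Ch.~XI]{Feller}
\begin{align}
u(s)&=1+\int_0^1u(s-\theta)\,d\theta\label{eq:renewal}\\
&=\sum_{j=0}^{\lfloor s\rfloor}\frac{(-1)^j(s-j)^j}{j!}\,e^{s-j}.\nonumber
\end{align}
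Wald's identity gives $u(s)>2s$, and $u(s)=2s+\frac23+o(1)$ as $s\to\infty$. We put
\[
\varphi(s):=1-\frac{1}{u(s)}.
\]

\section{Achieving a fraction of the HD capacity with $k$ transmitters at a time}
\label{sec:main}
The next theorem, our main result, identifies $\varphi(k/M)$ as the worst-case fraction retained by $k$-limited schedules.

\begin{thm}
\label{th:main}
For every real $k>0$, every Gaussian HD diamond network with $N$ relays and $M$ destination antennas satisfies
\begin{equation}
\label{eq:main}
\CH_{\leq k}\geq\varphi(k/M)\,\CH-\gamma,
\end{equation}
where $\gamma=0$ if $M=1$ and $\gamma=M\log(4N+4)$ if $M\geq2$.

Moreover, for all integers $M,L\geq1$ there are networks with $N=2ML$ relays and arbitrarily large $\CH$ in which, for every $k>0$, every schedule with $\E|\cT|\leq k$ satisfies
\begin{equation}
\label{eq:tight}
\RH(\lambda)\leq\Big(1+\frac1L\Big)\varphi(k/M)\,\CH+M\log(2L).
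\end{equation}
For $M=1$ the last term can be omitted.
\end{thm}

Two remarks precede the proof.

\begin{rem}
Letting first $\CH$ and then $L$ grow in~\eqref{eq:tight} shows that no constant larger than $\varphi(k/M)$ works in~\eqref{eq:main} for all $N$, whatever channel-independent gap is allowed. The first values are
\[
\varphi(1)=1-\tfrac1e\approx0.632,\qquad
\varphi(2)=1-\tfrac1{e^2-e}\approx0.786,
\]
and $\varphi(3)\approx0.850$. For $k\leq M$ the fraction is $1-e^{-k/M}$. As $\epsilon\to0$, guaranteeing a fraction $1-\epsilon$ for all $N$ takes $(1+o(1))\frac{M}{2\epsilon}$ simultaneous transmitters.
\end{rem}

\begin{rem}
For integer $k$, the bound~\eqref{eq:main} respects the limit at every instant, while~\eqref{eq:tight} assumes it only on average. In the worst case, therefore, occasional bursts with many transmitters do not improve the fraction. Since $\E|\cT|$ is the total airtime of the relays, Theorem~\ref{th:main} also gives the whole worst-case tradeoff between airtime and rate.
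\end{rem}

We prove~\eqref{eq:main} one state at a time. Call $w\in\mathbb{R}_+^{\cT}$ \emph{feasible} for a state $\cT$ if $w(\cB)\leq r(\cB)$ for all $\cB\subseteq\cT$. The following lemma, proved in Appendix~\ref{app:thin}, removes the first hop from the problem.

\begin{lem}
\label{lem:thin}
Let $\epsilon,\gamma\geq0$. Suppose that for every state $\cT$ and every feasible $w$ with $w(\cT)>0$ there is a $k$-limited random subset $\cT'\subseteq\cT$ such that
\begin{equation}
\label{eq:thin}
\E\,r(\cB\cap\cT')\geq w(\cB)-\epsilon\,w(\cT)-\gamma,\quad\forall\cB\subseteq\cT.
\end{equation}
Then $\CH_{\leq k}\geq(1-\epsilon)\CH-\gamma$.
\end{lem}

Accordingly, we fix $\cT$ and a feasible $w$, and we put
\[
n=|\cT|,\quad W=w(\cT)>0,\quad t=\frac kM,\quad\delta=\frac{W}{u(t)}.
\]
Our task is to establish~\eqref{eq:thin} with $\epsilon\,w(\cT)=\delta$. For $\theta\in(0,1)$, define the \emph{grid of phase $\theta$} as the set
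\[
\big\{\delta\,u(\theta+j):\ j\in\mathbb{Z},\ 0\leq\theta+j\leq t\big\}\subseteq(0,W].
\]
Let $\rd{z}{\theta}$ be the largest point of this grid that does not exceed $z$, or $0$ if there is none. With a random phase, all $z\geq\delta$ suffer the same mean rounding error.

\begin{lem}
\label{lem:grid}
Let $\Theta$ be uniform on $(0,1)$. The grid of phase $\Theta$ has at most $\lceil t\rceil$ points, and $t$ points on average. Moreover,
\[
\E\rd{z}{\Theta}=(z-\delta)^+,\qquad\forall z\in[0,W].
\]
\end{lem}

\begin{IEEEproof}
The grid has $\lfloor t\rfloor+1$ points if $\Theta\leq t-\lfloor t\rfloor$ and $\lfloor t\rfloor$ points otherwise, which gives the first claim. If $z<\delta$, then $\rd{z}{\Theta}=0$. Otherwise $z=\delta u(s)$ for some $s\in[0,t]$. The largest element $s'$ of $\Theta+\mathbb{Z}$ that does not exceed $s$ is uniform on $(s-1,s]$. We have $\rd{z}{\Theta}=\delta u(s')$, including when $s'<0$, where both sides vanish. By~\eqref{eq:renewal}, the mean is $\delta(u(s)-1)=z-\delta$.
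\end{IEEEproof}

\subsection{The case $M=1$}
\label{sec:single}
Number the relays of $\cT$ so that $r_1\leq\cdots\leq r_n$, and let $z_i=w([1:i])$, with $z_0=0$. Feasibility gives $z_i\leq r_i$. Let $\cT'$ consist of the relays $i$ for which $(z_{i-1},z_i]$ contains a point of the grid of phase $\Theta$. These intervals are disjoint, so $\cT'$ is $k$-limited by Lemma~\ref{lem:grid}.

Put $y_i=\rd{z_i}{\Theta}-\rd{z_{i-1}}{\Theta}\geq0$, and note that $y_i=0$ for $i\notin\cT'$. If $\cB\cap\cT'$ is empty, then $y(\cB)=0$. If its largest element is $j$, then
\[
y(\cB)\leq y([1:j])=\rd{z_j}{\Theta}\leq r_j.
\]
In both cases $y(\cB)\leq r(\cB\cap\cT')$. By Lemma~\ref{lem:grid},
\begin{equation}
\label{eq:Ey}
\E y_i=(z_i-\delta)^+-(z_{i-1}-\delta)^+ .
\end{equation}
The differences $w_i-\E y_i$ are therefore nonnegative, and they add up to $\delta$. Hence
\[
\E\,r(\cB\cap\cT')\geq\E\,y(\cB)\geq w(\cB)-\delta.
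\]
This is~\eqref{eq:thin} with $\epsilon=1/u(k)$ and $\gamma=0$, and~\eqref{eq:main} follows.

\noindent{\bf Example.}
For $k=1$ we have $\delta=W/e$, and the grid is the single point $We^{\Theta-1}$. A fraction $1/e$ of the traffic of the state is dropped, starting with the relays that have the weakest links to the destination. The remaining relays take turns. A relay with $z_{i-1}\geq W/e$ transmits alone for a fraction $\ln(z_i/z_{i-1})$ of the time allotted to the state.

\subsection{The case $M\geq2$}
With several antennas the relays have no natural order, so we obtain one from the minimax theorem. Each grid point will then be served by up to $M$ relays. When $k/M$ is not an integer, the grid sometimes has too many points for this, and we have to combine parts of two grids. The tool for doing so is the next lemma, proved in Appendix~\ref{app:exchange}. It is a weighted, determinantal version of the bijective exchange property of matroid bases~\cite{DT}. For a square matrix $\bU$ we write $v(\bU)=\log|\det\bU|^2$.

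\begin{lem}
\label{lem:exchange}
Let $\bU$ and $\bV$ be invertible $M\times M$ matrices and let $m\in[0:M]$. There is a bijection $\sigma$ from the $m$-subsets to the $(M-m)$-subsets of $[1:M]$ such that, for a uniformly random $m$-subset $\cX$,
\[
\E\,v\big([\bU_{\cX}\ \bV_{\sigma(\cX)}]\big)\geq\frac mM\,v(\bU)+\frac{M-m}{M}\,v(\bV)-2M.
\]
\end{lem}

\noindent{\bf Step 1: Reduction to nested sets.}
We claim that it is enough to find, for each numbering $1,\ldots,n$ of the relays of $\cT$, a $k$-limited $\cT'\subseteq\cT$ with
\begin{equation}
\label{eq:prefix}
\E\,r([1:i]\cap\cT')\geq z_i-\delta-\gamma,\quad\forall i\in[0:n],
\end{equation}
where $z_i=w([1:i])$.

The $k$-limited distributions form a polytope. By the minimax theorem,~\eqref{eq:thin} follows if, for each \emph{random} set $\cB\subseteq\cT$, some $k$-limited $\cT'$ independent of $\cB$ satisfies
\begin{equation}
\label{eq:mixed}
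\E\big[r(\cB\cap\cT')-w(\cB)\big]\geq-\delta-\gamma.
\end{equation}
Number the relays so that $\Prob[i\in\cB]$ is nonincreasing in $i$. Let $\cB'=\{i:\Prob[i\in\cB]>\xi\}$, where $\xi$ is uniform on $[0,1]$. Then $\cB'$ is always of the form $[1:i]$, possibly empty. Every submodular $f$ satisfies $\E f(\cB)\geq\E f(\cB')$, by the convexity of its Lov\'asz extension~\cite{Lovasz}. For each value of $\cT'$, the bracket in~\eqref{eq:mixed} is submodular in $\cB$. Thus~\eqref{eq:prefix} implies~\eqref{eq:mixed}, which proves the claim. From now on the numbering is fixed.

\smallskip
\noindent{\bf Step 2: A matrix for each grid point.}
Say that an $M\times M$ matrix is \emph{drawn from} $\cB$ if each of its columns is one of $\mathbf{e}_1,\ldots,\mathbf{e}_M$ or one of the $\mathbf{g}_i$ with $i\in\cB$. By the Cauchy--Binet formula, $2^{r(\cB)}$ is the sum of the squared moduli of the maximal minors of $[\mathbf{I}_M\ (\mathbf{g}_i)_{i\in\cB}]$. Consequently,
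\begin{equation}
\label{eq:CB}
v(\bU)\leq r(\cB)\quad\text{for every $\bU$ drawn from $\cB$}.
\end{equation}
There are at most $\binom{N+M}{M}\leq(N+1)^M$ such minors. Hence some invertible $\bU$ drawn from $\cB$ has $v(\bU)\geq r(\cB)-\gamma_0$, where $\gamma_0=M\log(N+1)$.

For $p\in(0,W]$, let $i(p)$ be the least $i$ with $z_i\geq p$, and let $\bU(p)$ be such a matrix for $\cB=[1:i(p)]$. Set $\bU(0)=\mathbf{I}_M$. Since $r([1:i])\geq z_i$, we have for all $p\in[0,W]$
\begin{equation}
\label{eq:Up}
v(\bU(p))\geq p-\gamma_0,
\end{equation}
and $\bU(p)$ is drawn from $[1:i]$ whenever $p\leq z_i$.

\smallskip
\noindent{\bf Step 3: Choice of the transmitters.}
Write $t=q+\alpha$ with $q=\lfloor t\rfloor$. There are two cases.

\noindent$\bullet$ {\bf Case (i):} $\alpha=0$.
The grid of phase $\Theta$ has $q$ points. Let $\cT'$ consist of the relays that supply the columns of $\bU(p)$ for these points $p$. Then $|\cT'|\leq qM=k$. The matrix $\bU(\rd{z_i}{\Theta})$ is drawn from $[1:i]\cap\cT'$, so~\eqref{eq:CB} and~\eqref{eq:Up} give
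\[
r([1:i]\cap\cT')\geq\rd{z_i}{\Theta}-\gamma_0.
\]
Taking expectations and using Lemma~\ref{lem:grid} proves~\eqref{eq:prefix}.

\noindent$\bullet$ {\bf Case (ii):} $\alpha>0$.
Take three independent random variables: $\Theta_1$ uniform on $(0,\alpha)$, $\Theta_2$ uniform on $(\alpha,1)$, and an integer $m\in\{\lfloor\alpha M\rfloor,\lceil\alpha M\rceil\}$ with mean $\alpha M$. For the moment, condition on their values.

The grids of phases $\Theta_1$ and $\Theta_2$ have $q+1$ and $q$ points, and they interlace. We list their points as
\[
p_1<p_2<\cdots<p_{2q+1},
\]
where the odd indices belong to $\Theta_1$, and we put $p_0=0$. Let $m_j=m$ for odd $j$ and $m_j=M-m$ for even $j$. We will keep $m_j$ columns of $\bU(p_j)$.

Choose a uniformly random $m_0$-subset $\cX_0$ of $[1:M]$. For $j\in[1:2q+1]$ put $\cX_j=\sigma_j(\cX_{j-1})$, where $\sigma_j$ is the bijection that Lemma~\ref{lem:exchange} provides for $\bU(p_{j-1})$, $\bU(p_j)$ and $m_{j-1}$. Because the $\sigma_j$ are bijections, each $\cX_j$ is a uniformly random $m_j$-subset. Let $\cT'$ consist of the relays that supply the columns of the matrices $\bU(p_j)_{\cX_j}$ with $j\geq1$. Then
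\[
|\cT'|\leq(q+1)m+q(M-m)=qM+m.
\]
The right side has mean $k$ and is at most $\lceil k\rceil$, so $\cT'$ is $k$-limited once the conditioning is removed.

Fix $i$, and let $j$ be the largest index with $p_j\leq z_i$. Suppose that $j\geq1$. Of the two points $p_{j-1}$ and $p_j$, the one with odd index is $\rd{z_i}{\Theta_1}$ and the other is $\rd{z_i}{\Theta_2}$. The matrix
\[
\big[\bU(p_{j-1})_{\cX_{j-1}}\ \ \bU(p_j)_{\cX_j}\big]
\]
is drawn from $[1:i]\cap\cT'$. By~\eqref{eq:CB}, Lemma~\ref{lem:exchange} and~\eqref{eq:Up}, the conditional mean of $r([1:i]\cap\cT')$ is at least
\[
\frac mM\rd{z_i}{\Theta_1}+\Big(1-\frac mM\Big)\rd{z_i}{\Theta_2}-\gamma_0-2M.
\]
This also holds if $j=0$, since both roundings are then zero. We now average over $m$, $\Theta_1$ and $\Theta_2$, and use $\gamma_0+2M=\gamma$:
\begin{align*}
\E\,r([1:i]\cap\cT')&\geq\alpha\,\E\rd{z_i}{\Theta_1}+(1-\alpha)\,\E\rd{z_i}{\Theta_2}-\gamma\\
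&=\E\rd{z_i}{\Theta}-\gamma\ \geq\ z_i-\delta-\gamma.
\end{align*}
Thus~\eqref{eq:prefix} holds in both cases, and~\eqref{eq:main} is proved.

\subsection{Tightness for $N\gg1$}
\label{sec:tight}
To prove~\eqref{eq:tight} we need the following inequality, whose proof is in Appendix~\ref{app:renewal}.

\begin{lem}
\label{lem:renewal}
Let $0=\nu_0\leq\nu_1\leq\cdots\leq\nu_L\leq t$, and put
\[
d_j=\sum_{i=0}^{j-1}(1-\nu_j+\nu_i)^+,\qquad j\in[1:L].
\]
Then $L-\max_jd_j\leq(L+1)\varphi(t)$.
\end{lem}

We apply it to a staircase network of the kind used in~\cite{NOF,CEFT}, with two copies of the staircase for each antenna.

\noindent{\bf Example.}
Fix $\mathsf{c}>0$. For each \emph{level} $j\in[1:L]$ and each antenna $a\in[1:M]$, take two identical relays with
\begin{equation}
\label{eq:example}
\ell_i=\mathsf{c}M(L+1-j),\qquad\mathbf{g}_i=\sqrt{2^{\mathsf{c}j}-1}\;\mathbf{e}_a.
\end{equation}
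Put one relay of each pair in $\cN_1$ and the other in $\cN_2$.

We first bound $\CH$ from below. If $\cT$ equals $\cN_1$ or $\cN_2$ with equal probability, the value of a cut $\cA$ is
\[
\frac12\sum_{b=1}^2\big[\ell(\cA\cap\cN_b)+r(\cN_b\setminus\cA)\big].
\]
Let $j$ be the lowest level that occurs in $\cA\cap\cN_b$, with $j=L+1$ if this set is empty. The first term in the bracket equals $\mathsf{c}M(L+1-j)$. The second is at least $\mathsf{c}M(j-1)$, because for $j\geq2$ the set $\cN_b\setminus\cA$ contains a relay of level $j-1$ for every antenna. Therefore
\begin{equation}
\label{eq:Clower}
\CH\geq\mathsf{c}ML.
\end{equation}

Next, take any schedule with $\E|\cT|\leq k$. Let $M\nu_j$ be the expected number of transmitters of level at most $j$, so that $0=\nu_0\leq\cdots\leq\nu_L\leq k/M$. For $j\in[1:L]$, let the cut $\cA_j$ consist of all relays of level above $j$. Then
\begin{equation}
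\label{eq:firsthop}
\ell(\cA_j\setminus\cT)\leq\ell(\cA_j)=\mathsf{c}M(L-j).
\end{equation}
Let $J_a$ be the highest level in $[1:j]$ at which a relay of antenna $a$ transmits, or $0$ if there is none. The matrix in the definition of $r$ is diagonal here, and each antenna has $2L$ relays. Hence
\[
r(\cT\setminus\cA_j)\leq\mathsf{c}\sum_{a=1}^MJ_a+M\log(2L),
\]
where the last term is not needed for $M=1$. For $i\in[1:j]$, the number of antennas with $J_a\geq i$ is at most $M$. It is also at most the number of transmitters with level in $[i:j]$. Summing over $i$ gives
\[
\E\sum_{a=1}^MJ_a\leq M\sum_{i=1}^j\min\{1,\nu_j-\nu_{i-1}\}=M(j-d_j).
\]
The cut $\cA_j$ thus has value at most $\mathsf{c}M(L-d_j)+M\log(2L)$. Choosing the best $j$ and applying Lemma~\ref{lem:renewal}, we obtain
\[
\RH(\lambda)\leq\mathsf{c}M(L+1)\varphi(k/M)+M\log(2L).
\]
Together with~\eqref{eq:Clower}, this is~\eqref{eq:tight}. Since $\mathsf{c}$ is arbitrary, the proof of Theorem~\ref{th:main} is complete.

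\subsection{HD versus FD with few transmitters}
FD relays listen at all times. We define $\RF(\lambda)$, $\CF$ and $\CF_{\leq k}$ by replacing $\ell(\cA\setminus\cT)$ with $\ell(\cA)$ in~\eqref{eq:cap}. Without a limit it is optimal to let all relays transmit, so $\CF$ is the usual approximate FD capacity.

\noindent$\bullet$ {\bf The worst-case fraction is the same in HD and FD.}
Theorem~\ref{th:main} remains true with FD in place of HD. Indeed, Appendix~\ref{app:thin} proves Lemma~\ref{lem:thin} in both settings, and the condition~\eqref{eq:thin} does not involve the first hop. For the network~\eqref{eq:example} we have $\CF\geq\CH\geq\mathsf{c}ML$, and~\eqref{eq:firsthop} already allows every relay to listen all the time. For a fixed single relay and $M=1$, by contrast, the guarantees are $\frac14$ in HD~\cite{CFT} and $\frac12$ in FD~\cite{NOF}.

\noindent$\bullet$ {\bf Taking turns roughly halves the number of transmitters.}
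Let $M=1$ and let $k$ be an integer. From $u(k)>2k$ we get $\varphi(k)>\frac{2k-1}{2k}$. The right side is the optimal guarantee for a fixed subnetwork of $2k-1$ FD relays~\cite{NOF}. For instance, a fraction $0.9$ is guaranteed by five transmitters at a time, whereas a fixed FD subnetwork may need nine relays.

\noindent$\bullet$ {\bf Small networks lose less.}
In the two extreme cases $k=1$ and $k=N-1$, Lemma~\ref{lem:thin} also yields bounds that depend on $N$. They are proved in Appendix~\ref{app:finite}.

\begin{thm}
\label{th:finite}
Let $M=1$ and $N\geq2$. Every Gaussian diamond network with $\CH>0$ satisfies
\begin{equation}
\label{eq:finite}
\min\left\{\frac{\CH_{\leq k}}{\CH},\frac{\CF_{\leq k}}{\CF}\right\}\geq
\begin{cases}
1-\left(1-\frac1N\right)^N,&k=1,\\[2pt]
1-\frac1{N^2},&k=N-1.
\end{cases}
\end{equation}
In FD, both bounds are tight for every $N$.
\end{thm}

In comparison, the best fixed set of $N-1$ relays may lose a fraction $1/N$, in FD~\cite{NOF} and in HD~\cite{CFT,CEFT}. We do not claim that~\eqref{eq:finite} is tight in HD. For $N=2$ it gives $\frac34$, which is below the fraction $\frac89$ of~\cite{BOF}.

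\section{Conclusions and Future Work}
\label{sec:concl}
We limited the number of relays that transmit together in a Gaussian diamond network, while leaving all relays available. With $k$ transmitters at a time and $M$ destination antennas, the largest fraction of the approximate capacity that can be guaranteed for all $N$ is $1-1/u(k/M)$, up to an additive gap when $M\geq2$. This holds for HD and for FD relays.

The exact HD worst case for a given $N$ remains open. For $M=1$ and $N\geq2$, Theorem~\ref{th:main} places it between $\varphi(k)$ and $(1+1/\lfloor N/2\rfloor)\varphi(k)$. It would also be interesting to limit listeners and transmitters jointly, and to treat relays that hear each other.

\appendices

\section{Proof of Lemma~\ref{lem:thin}}
\label{app:thin}
For a rank function $F$ on $[1:N]$, let
\[
P(F)=\{x\in\mathbb{R}_+^N:\ x(\cA)\leq F(\cA),\ \forall\cA\subseteq[1:N]\}.
\]
We use two classical facts about rank functions $F$ and $G$~\cite[Chs.~44 and~46]{Schrijver}. The first is that $P(F+G)=P(F)+P(G)$. The second is Edmonds' polymatroid intersection theorem,
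\[
\max_{x\in P(F)\cap P(G)}x([1:N])=\min_{\cA}\big\{F(\cA)+G(\cA^c)\big\}.
\]

Let $\lambda$ be an optimal schedule, and define the rank functions
\[
F(\cA)=\sum_{\cT}\lambda_{\cT}\,\ell(\cA\setminus\cT),\qquad
G(\cB)=\sum_{\cT}\lambda_{\cT}\,r(\cB\cap\cT).
\]
By the second fact, some $x\in P(F)\cap P(G)$ has $x([1:N])=\CH$. By the first, $x=\sum_{\cT}\lambda_{\cT}w^{\cT}$, where $w^{\cT}$ vanishes outside $\cT$ and is feasible for $\cT$.

Draw $\cT$ from $\lambda$, and then draw $\cT'\subseteq\cT$ as in the hypothesis, applied to $w^{\cT}$. If $w^{\cT}=0$, take $\cT'=\emptyset$, for which~\eqref{eq:thin} is trivial. The distribution of $\cT'$ is a mixture of $k$-limited distributions, so it is a $k$-limited schedule.

Fix a cut $\cA$. Since $\cT'\subseteq\cT$, no listener is lost, and
\[
\E\,\ell(\cA\setminus\cT')\geq F(\cA)\geq x(\cA).
\]
Averaging~\eqref{eq:thin} over $\cT$, with $\cB=\cT\setminus\cA$, gives
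\[
\E\,r(\cT'\setminus\cA)\geq x(\cA^c)-\epsilon\,\CH-\gamma.
\]
The two right sides add up to $(1-\epsilon)\CH-\gamma$, as required. With $F(\cA)=\ell(\cA)$, the same argument proves the lemma for FD relays.

\section{Proof of Lemma~\ref{lem:exchange}}
\label{app:exchange}
The case $m=0$ is immediate, so let $m\geq1$. Put $\mathbf{K}=\bV^{-1}\bU$ and $D=\binom Mm$. For $m$-subsets $\cX$ and $\cY$, let $\mathbf{K}_{\cY,\cX}$ be the submatrix with rows $\cY$ and columns $\cX$. Multiplying by $\bV^{-1}$ and expanding along the resulting unit columns gives
\begin{equation}
\label{eq:minor}
v\big([\bU_{\cX}\ \bV_{\cY^c}]\big)=v(\bV)+v(\mathbf{K}_{\cY,\cX}).
\end{equation}
By the Sylvester--Franke theorem~\cite{Tornheim}, the $D\times D$ matrix with entries $\det\mathbf{K}_{\cY,\cX}$ has determinant
\[
(\det\mathbf{K})^{\binom{M-1}{m-1}}=(\det\mathbf{K})^{Dm/M}.
\]
This determinant is a sum of $D!\leq D^D$ signed products. Hence some permutation $\pi$ of the $m$-subsets satisfies
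\[
\prod_{\cX}|\det\mathbf{K}_{\pi(\cX),\cX}|\geq D^{-D}|\det\mathbf{K}|^{Dm/M}.
\]
Taking logarithms and using $D\leq2^M$, we get
\[
\frac1D\sum_{\cX}v(\mathbf{K}_{\pi(\cX),\cX})\geq\frac mM\big(v(\bU)-v(\bV)\big)-2M.
\]
By~\eqref{eq:minor}, the bijection $\sigma(\cX)=\pi(\cX)^c$ has the stated property.

\section{Proof of Lemma~\ref{lem:renewal}}
\label{app:renewal}
Let $d=\max_jd_j$ and $d_0=0$, and define
\[
Q(s)=\big|\{i\in[0:L]:\nu_i\leq s\}\big|.
\]
Then $Q(s)=0$ for $s<0$, and $Q(s)\leq Q(t)=L+1$ for all $s$. For $s\geq0$, let $j$ be the largest index with $\nu_j\leq s$. We have
\begin{align*}
Q(s)-\int_0^1Q(s-\theta)\,d\theta&=\sum_{i=0}^j(1-s+\nu_i)^+\\
&\leq d_j+1\leq d+1.
\end{align*}
Thus $Q(s)\leq(d+1)\mathbf{1}\{s\geq0\}+\E\,Q(s-\xi_1)$ for every real $s$. Iterating this $n$ times from $s=t$ gives
\begin{align*}
L+1\leq{}&(d+1)\sum_{j=0}^{n-1}\Prob[\xi_1+\cdots+\xi_j\leq t]\\
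&+(L+1)\,\Prob[\xi_1+\cdots+\xi_n\leq t].
\end{align*}
The last term vanishes as $n\to\infty$, so~\eqref{eq:udef} yields $L+1\leq(d+1)u(t)$. This rearranges to $L-d\leq(L+1)\varphi(t)$.

\section{Proof of Theorem~\ref{th:finite}}
\label{app:finite}
For the lower bounds we verify~\eqref{eq:thin} with $\gamma=0$. Relays with $w_i=0$ can first be removed from $\cT$, so we assume that all $w_i$ are positive. We number the relays and define $z_i$ and $W$ as in Section~\ref{sec:single}.

For tightness we use networks with $0=r_0<r_1<\cdots<r_N$ and $\ell_i=r_N-r_{i-1}$. They have $\CF=r_N$: the empty cut has this value, and a cut with smallest element $j$ has value at least $\ell_j+r_{j-1}=r_N$. The cuts $[j+1:N]$ show that every schedule satisfies
\begin{equation}
\label{eq:FDcuts}
\RF(\lambda)\leq r_N-r_j+\E\,r(\cT\cap[1:j]),\quad\forall j\in[1:N].
\end{equation}

\subsection{The case $k=1$}
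Let $\beta=1-1/N$ and $\delta=\beta^NW$, and put
\[
\tau_i=\frac{(z_i-\delta)^+-(z_{i-1}-\delta)^+}{z_i},\qquad i\in[1:n],
\]
with $\tau_i=0$ for $i\in[n+1:N]$. For $i\leq n$ we have $1-\tau_i=\max\{z_{i-1},\delta\}/\max\{z_i,\delta\}$, so
\[
\prod_{i=1}^N(1-\tau_i)=\frac{\delta}{W}=\beta^N.
\]
The inequality of arithmetic and geometric means then gives $\sum_i\tau_i\leq1$. Let $\cT'=\{i\}$ with probability $\tau_i$, and $\cT'=\emptyset$ otherwise. As in the argument after~\eqref{eq:Ey},
\[
\E\,r(\cB\cap\cT')=\sum_{i\in\cB}\tau_ir_i\geq\sum_{i\in\cB}\tau_iz_i\geq w(\cB)-\delta.
\]
This is~\eqref{eq:thin} with $\epsilon=\beta^N$.

\noindent{\bf Example.}
Take $r_i=\beta^{N-i}$ for $i\in[1:N]$, so that $\CF=1$ and $\frac1N\sum_{i=1}^jr_i=r_j-\beta^N$. Suppose that a $1$-limited schedule, with $\tau_i=\Prob[\cT=\{i\}]$, has FD rate above $1-\beta^N$. By~\eqref{eq:FDcuts}, all the numbers $\Delta_j=\sum_{i=1}^j(\tau_i-\frac1N)r_i$ are positive. Summation by parts gives
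\[
\sum_{i=1}^N\tau_i-1=\frac{\Delta_N}{r_N}+\sum_{j=1}^{N-1}\Delta_j\Big(\frac1{r_j}-\frac1{r_{j+1}}\Big)>0,
\]
which is impossible.

\subsection{The case $k=N-1$}
If $n<N$, take $\cT'=\cT$. Otherwise let $\delta=(\sum_i1/w_i)^{-1}$, which is at most $W/N^2$ by the Cauchy--Schwarz inequality. Form $\cT'$ by deleting one relay, choosing relay $i$ with probability $\delta/w_i$.

Let $\cB$ be nonempty, with largest element $j$. If $j$ is not deleted, then $r(\cB\cap\cT')=r(\cB)\geq w(\cB)$. If it is, then $r(\cB\cap\cT')\geq w(\cB)-w_j$. Hence $\E\,r(\cB\cap\cT')\geq w(\cB)-\delta$, which gives~\eqref{eq:thin} with $\epsilon=1/N^2$.

\noindent{\bf Example.}
Take $r_i=i$, so that $\CF=N$. In an $(N-1)$-limited schedule, some relay $j$ is silent with probability at least $1/N$. For this $j$, the bound~\eqref{eq:FDcuts} gives $\RF(\lambda)\leq N-1/N=(1-1/N^2)\,\CF$.

\begin{thebibliography}{16}

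\bibitem{NOF}
C.~Nazaroglu, A.~\"Ozg\"ur, and C.~Fragouli, ``Wireless network simplification: The Gaussian $N$-relay diamond network,'' \emph{IEEE Trans. Inf. Theory}, vol.~60, 2014, arXiv:1103.2046.

\bibitem{CFT}
M.~Cardone, C.~Fragouli, and D.~Tuninetti, ``On network simplification for Gaussian half-duplex diamond networks,'' arXiv:1601.05161, 2016.

\bibitem{CTKS}
M.~Cardone, D.~Tuninetti, R.~Knopp, and U.~Salim, ``Gaussian half-duplex relay networks: Improved constant gap and connections with the assignment problem,'' \emph{IEEE Trans. Inf. Theory}, vol.~60, 2014, arXiv:1304.5790.

\bibitem{CTK}
M.~Cardone, D.~Tuninetti, and R.~Knopp, ``On the optimality of simple schedules for networks with multiple half-duplex relays,'' arXiv:1412.1993, 2014.

\bibitem{CEFT}
M.~Cardone, Y.~H. Ezzeldin, C.~Fragouli, and D.~Tuninetti, ``Network simplification in half-duplex: Building on submodularity,'' arXiv:1607.01441, 2016.

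\bibitem{JMC}
S.~Jain, S.~Mohajer, and M.~Cardone, ``Best relay selection in Gaussian half-duplex diamond networks,'' arXiv:2001.02851, 2020.

\bibitem{BF}
S.~Brahma and C.~Fragouli, ``A simple relaying strategy for diamond networks,'' in \emph{Proc. IEEE ISIT}, 2014, pp.~1922--1926.

\bibitem{BOF}
S.~Brahma, A.~\"Ozg\"ur, and C.~Fragouli, ``Simple schedules for half-duplex networks,'' in \emph{Proc. IEEE ISIT}, 2012.

\bibitem{JCM}
S.~Jain, M.~Cardone, and S.~Mohajer, ``When an energy-efficient scheduling is optimal for half-duplex relay networks?'' arXiv:2105.03064, 2021.

\bibitem{Diamond}
H.~Diamond, ``Minimax policies for unobservable inspections,'' \emph{Math. Oper. Res.}, vol.~7, no.~1, pp.~139--153, 1982.

\bibitem{GIZ}
M.~X. Goemans, S.~Iwata, and R.~Zenklusen, ``A flow model based on polylinking system,'' \emph{Math. Program.}, vol.~135, 2012.

\bibitem{Feller}
W.~Feller, \emph{An Introduction to Probability Theory and Its Applications}, vol.~II, 2nd~ed. Wiley, 1971.

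\bibitem{DT}
J.~Donald and M.~Tobey, ``A generalised exchange theorem for matroid bases,'' \emph{Bull. Austral. Math. Soc.}, vol.~43, 1991.

\bibitem{Lovasz}
L.~Lov\'asz, ``Submodular functions and convexity,'' in \emph{Mathematical Programming: The State of the Art}. Springer, 1983, pp.~235--257.

\bibitem{Schrijver}
A.~Schrijver, \emph{Combinatorial Optimization: Polyhedra and Efficiency}. Springer, 2003.

\bibitem{Tornheim}
L.~Tornheim, ``The Sylvester--Franke theorem,'' \emph{Amer. Math. Monthly}, vol.~59, pp.~389--391, 1952.

\end{thebibliography}

\end{document}
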